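# How much do finitely many tax brackets collect? Worst-case bounds for Lévy risk processes stopped at a draw-down time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following Wang and Hu (2012) and Wang and Zhang (2019), we study the expected discounted loss-carry-forward tax paid until a draw-down time, when the pre-tax surplus is a spectrally negative Lévy process with a twice continuously differentiable scale function. Those papers prove that one threshold is optimal under a shape condition. We ask what fraction of the optimal revenue $N$ tax brackets can collect without that condition. Suppose that the rate ranges over $[0,\gamma_2]$ and that the draw-down function is linear with slope $k\in(0,1)$. The worst-case fraction over completely monotone Lévy densities is then exactly $r_{\lfloor N/2\rfloor}$, where
$$r_0=0,\qquad r_{n+1}=p+(1-p)\,r_n^{1/(1-p)},\qquad p=\frac{\gamma_2}{\gamma_2+k(1-\gamma_2)}.$$
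With $p=\gamma_2$, this is the exact worst case over all processes and all draw-down functions of slope at most one. For any rate interval $[\gamma_1,\gamma_2]$ with $0\le\gamma_1<\gamma_2<1$, the worst-case loss over this last class has exact order $1/N$, already for classical ruin. If the slope may exceed one by any fixed margin, no finite number of brackets has a better worst case than the flat minimum rate.

**Keywords:** Spectrally negative Lévy process; Draw-down time; Tax brackets; Worst-case ratio.

## 1 Introduction

Loss-carry-forward taxation entered risk theory with Albrecher and Hipp (2007). Their insurer pays a share of its income whenever its surplus stands at a record level. They observed that the tax authority may gain by charging nothing until the surplus has passed a threshold.

The later work that concerns us falls into three groups: (1) formulae for the expected discounted tax; (2) the best threshold at which to start taxation; and (3) the best strategy among all tax rate functions.

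For (1), Albrecher et al. (2008) treated spectrally negative Lévy processes with a constant rate, and Kyprianou and Zhou (2009) let the rate depend on the running supremum. Al Ghanim et al. (2020) showed that the rate may essentially be indexed by either the pre-tax or the after-tax supremum. Problem (2) was studied by Albrecher et al. (2008) until ruin, by Avram et al. (2017) until a linear draw-down time, and by Wang et al. (2021) with a terminal value or capital injections.

For (3), Wang and Hu (2012) proved that a threshold strategy is optimal until ruin when the scale function has a strictly convex derivative. By Loeffen (2008), this covers every completely monotone Lévy density. Wang and Zhang (2019) replaced ruin by a general draw-down time. They found an optimal strategy with at most one threshold, provided that a certain function $g$ changes sign at most once. With compulsory bailouts, Al Ghanim et al. (2024) obtained an optimal threshold without a shape condition. For dividends, it has been known since Azcue and Muler (2005) that a single barrier need not be optimal. We know of no earlier bound on what simple tax schedules lose when the shape conditions fail.

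The present paper measures how far the theorem of Wang and Zhang (2019) extends beyond its hypothesis. Let the tax rate range over $[\gamma_1,\gamma_2]$ and let $\xi$ be the draw-down function. Write $\rho_N$ for the fraction of the optimal revenue obtainable with $N$ brackets, so that their theorem gives $\rho_2=1$. Under their smoothness assumption on the scale function, we prove the following.

**(a)** Let $\gamma_1=0$ and let $\xi$ be linear with slope $k\in(0,1)$. Over completely monotone Lévy densities, the infimum of $\rho_N$ is the number $r_{\lfloor N/2\rfloor}$ of the abstract, and hyperexponential claims approach it (Proposition 4). Thus complete monotonicity, which makes one threshold optimal for $k\le0$, does not bound the number of brackets needed for any $k\in(0,1)$. As $k\uparrow1$, these claims become as unfavourable as any model with $\xi'\le1$. With a rate cap of 20%, the best threshold may then collect barely 20% of the optimal revenue.

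**(b)** For all $\gamma_1<\gamma_2$, every process and every $\xi$ with $\xi'\le1$, we give an explicit bound of the form $\rho_N\ge1-O(1/N)$ (Proposition 3). The order $1/N$ cannot be improved, even for $\xi\equiv0$ (Proposition 5). For $\gamma_1>0$ we do not determine the exact constants.

**(c)** The restriction $\xi'\le1$ cannot be relaxed. For every $N$ and $\epsilon>0$, the infimum of $\rho_N$ over Brownian motions with drift and functions with $|\xi'-1|\le\epsilon$ equals $\gamma_1(1-\gamma_2)/(\gamma_2(1-\gamma_1))$. The flat rate $\gamma_1$ already guarantees this fraction (Proposition 6).

Several of our tools are borrowed. We start from the return formula of Wang and Zhang (2019), and our Proposition 2 is their HJB equation in another variable. Deterministic reformulations of related problems appear in Avram and Goreac (2018) and are discussed by Al Ghanim et al. (2024). Building a process from a prescribed scale function is in the spirit of Hubalek and Kyprianou (2011). The recursion for $r_n$ is that of Cayley's stopping problem, studied by Moser (1956); see Remark 2.

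Section 2 sets out the problem and Section 3 puts it in deterministic form. Section 4 proves the guarantee, and Section 5 constructs the processes that match it. Section 6 contains the examples behind (b) and (c), and Section 7 gives numerical values. Technical proofs are in the Appendix.

## 2 Mathematical presentation of the problem

Let $X$ be a spectrally negative Lévy process without monotone paths, started at $x\ge0$. Its Laplace exponent $\psi$ is assumed to satisfy $\psi'(0+)\ge0$. Fix $q>0$ and let $\Phi(q)$ be the positive root of $\psi=q$. The scale function $W=W^{(q)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi(q)$. As in Wang and Zhang (2019), we assume throughout that $W\in C^2(0,\infty)$.

A draw-down function is a $C^1$ function $\xi$ such that $\bar\xi(y):=y-\xi(y)>0$ for $y\ge x$. Fix $0\le\gamma_1<\gamma_2<1$, and let $\Gamma$ be the set of Borel functions $\gamma:[x,\infty)\to[\gamma_1,\gamma_2]$. Write $\bar X$ and $\bar U^\gamma$ for running suprema, and define
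$$U^\gamma(t)=X(t)-\int_0^t\gamma(\bar X(s))\,d\bar X(s),\qquad \tau^\gamma_\xi=\inf\{t\ge0:U^\gamma(t)<\xi(\bar U^\gamma(t))\},$$
$$f_\gamma(x)=\mathbb E_x\int_0^{\tau^\gamma_\xi}e^{-qt}\gamma(\bar X(t))\,d\bar X(t).$$

A strategy has *$N$ brackets* if $[x,\infty)$ splits into at most $N$ intervals on each of which it is constant. The rates may be arbitrary in $[\gamma_1,\gamma_2]$ and need not increase. Let $\Gamma_N$ be the set of these strategies. Our object of study is
$$\rho_N=\rho_N(X,\xi)=\frac{\sup_{\gamma\in\Gamma_N}f_\gamma(x)}{\sup_{\gamma\in\Gamma}f_\gamma(x)}.$$

Put $H=W/W'$ and $h(y)=H(\bar\xi(y))$. The function $1/H$ is $\Phi(q)$ plus the tail of the excursion height under a tilted excursion measure (Wang and Zhang (2019), equation (5.7)). Hence
$$H\text{ is nondecreasing},\qquad 0<H\le1/\Phi(q).\tag{2.1}$$
The function $g$ of Wang and Zhang (2019) is
$$g(y)=\xi'(y)+(1-\xi'(y))\frac{WW''}{(W')^2}(\bar\xi(y))=1-h'(y).\tag{2.2}$$
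With $\bar\gamma_x(z)=x+\int_x^z(1-\gamma(y))\,dy$, their equation (3.7) states that
$$f_\gamma(x)=\int_x^\infty\exp\Big\{-\int_x^y\frac{dz}{h(\bar\gamma_x(z))}\Big\}\gamma(y)\,dy.\tag{2.3}$$

## 3 A deterministic form of the tax return

In this section we rewrite (2.3) so that the model enters through one function only. Set
$$\alpha=\frac{\gamma_1}{1-\gamma_1},\qquad\beta=\frac{\gamma_2}{1-\gamma_2},\qquad\Lambda(y)=\int_x^y\frac{dz}{h(z)}.$$
By (2.1), $\Lambda$ maps $[x,\infty)$ onto $[0,\infty)$. Define the *reward* $R(s)=e^{-s}h(\Lambda^{-1}(s))$. By (2.1) and (2.2),
$$0<R(s)\le e^{-s}/\Phi(q),\qquad(\log R)'(s)=-g(\Lambda^{-1}(s)).\tag{3.1}$$

Let $\mathcal V$ be the set of Borel functions $v:[0,\infty)\to[\alpha,\beta]$, and let $\mathcal V_N$ consist of those with at most $N$ steps. For bounded $F$, put
$$J(v;F)=\int_0^\infty v(s)\,e^{-\int_0^sv}\,F(s)\,ds.$$

**Proposition 1.** *There is a map $\gamma\mapsto v$ from $\Gamma$ onto $\mathcal V$, taking $\Gamma_N$ onto $\mathcal V_N$, such that $f_\gamma(x)=J(v;R)$.*

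**Proof.** See the Appendix. ∎

In effect, the authority chooses the hazard rate of a random time and receives the value of $R$ at that time. Multiplying $R$ by a positive constant leaves $\rho_N$ unchanged. Now define
$$V(s)=\sup_{v\in\mathcal V}\int_s^\infty v(u)\,e^{-\int_s^uv}R(u)\,du,$$
so that $0<V(s)\le\sup_{u\ge s}R(u)$.

**Proposition 2.** *The function $V$ is $C^1$ and satisfies*
$$V'=\alpha(V-R)^+-\beta(R-V)^+.\tag{3.2}$$
*Moreover, for $v\in\mathcal V$ and $s\le t\le\infty$, with $V(\infty)=0$,*
$$V(s)-\int_s^tv\,e^{-\int_s^uv}R\,du-e^{-\int_s^tv}V(t)=\int_s^te^{-\int_s^uv}\big[(v-\alpha)(V-R)^++(\beta-v)(R-V)^+\big]du.\tag{3.3}$$

**Proof.** See the Appendix. ∎

## 4 The revenue guaranteed by finitely many brackets

We use the following condition, with a parameter $\kappa>0$.

**Assumption A($\kappa$).** *There is $x_0\in[x,\infty]$ such that $g\le\kappa$ on $[x,x_0)$ and $g\ge0$ on $[x_0,\infty)$.*

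For $\kappa=0$ this would say that $g$ passes once from negative to positive values, as in Wang and Zhang (2019). For $\kappa>0$ it permits any number of sign changes.

**Lemma 1.** *(i) If $\xi'\le1$, then A(1) holds.*

*(ii) If the Lévy measure has a completely monotone density and $0\le\xi'\le k$ for some $k\in(0,1]$, then A($k$) holds.*

**Proof.** (i) By (2.1), $h$ is nondecreasing, so $g\le1$. Take $x_0=\infty$.

(ii) By Theorem 3 of Loeffen (2008), $W'$ is convex. So there is $a^*$ with $W''\le0$ below $a^*$ and $W''\ge0$ from $a^*$ on. Since $\bar\xi$ is nondecreasing, (2.2) gives the claim with $x_0=\inf\{y\ge x:\bar\xi(y)\ge a^*\}$. ∎

Put
$$p_1=\frac{\alpha}{\alpha+\kappa},\qquad p_2=\frac{\beta}{\beta+\kappa},\qquad D(t)=p_1e^{-\kappa t}+(1-p_1)e^{\alpha t},$$
and, for $r\in[0,1]$,
$$\phi(r)=\sup_{T\ge0}\big\{p_2(1-e^{-(\beta+\kappa)T})+re^{-\beta T}D(T)\big\}.\tag{4.1}$$
Differentiation shows that the unique maximizer is given by $e^{-(\alpha+\kappa)T}=(p_2-p_1)r/(p_2-p_1r)$, with $T=\infty$ when $r=0$. Therefore
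$$\phi(r)=p_2+(1-p_2)\,r\Big(\frac{(p_2-p_1)r}{p_2-p_1r}\Big)^{\frac{p_2-p_1}{1-p_2}}.\tag{4.2}$$
Define $r_0=0$ and $r_{n+1}=\phi(r_n)$.

**Proposition 3.** *Under Assumption A($\kappa$), we have $\rho_N\ge r_{\lfloor N/2\rfloor}$ for every $N\ge1$. In particular,*
$$\rho_2\ge\frac{\gamma_2}{\gamma_2+\kappa(1-\gamma_2)}.$$
*Moreover, $r_n\uparrow1$ and $n(1-r_n)\to2\kappa(\beta-\alpha)/\beta^2$.*

**Proof.** Define $V_n(s)$ like $V(s)$, but using only controls that take the values $\alpha,\beta,\dots,\alpha,\beta$ on $2n$ consecutive, possibly empty, intervals covering $[s,\infty)$. We prove by induction on $n\ge1$ that $V_n\ge r_nV$ everywhere.

*Step 1. It suffices to treat points where $R\ge V$.* Given $s$, let $s'=\inf\{u\ge s:R(u)\ge V(u)\}$. If $s'=\infty$, then $v\equiv\alpha$ is optimal by (3.3). Otherwise use $\alpha$ on $[s,s')$. This merges with the first interval of any control admissible for $V_n(s')$, so (3.3) gives
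$$V(s)-V_n(s)\le e^{-\alpha(s'-s)}\big(V(s')-V_n(s')\big),\qquad e^{-\alpha(s'-s)}V(s')\le V(s).$$
The claim at $s'$ therefore implies the claim at $s$.

*Step 2. The cost of keeping the high rate.* Take a point where $R\ge V$, move the origin there, and normalize so that $V(0)=1\le R(0)$. By (3.1) and A($\kappa$), there is $t^*\in[0,\infty]$ such that $R(t)\ge e^{-\kappa t}$ for $t\le t^*$ and $R$ is nonincreasing after $t^*$. The second property gives $V\le R$ after $t^*$.

The function $D$ satisfies $D(0)=1$ and $D'=\alpha(D-e^{-\kappa t})$, with $D\ge e^{-\kappa t}$. For $t\le t^*$, equation (3.2) gives $V'\le\alpha(V-e^{-\kappa t})^+$, and hence $(V-D)'\le\alpha(V-D)^+$. By Grönwall's inequality, $V\le D$ up to $t^*$. Consequently $(V-R)^+\le D-e^{-\kappa t}$ for all $t\ge0$.

For $v=\beta$ on $[0,T]$, the right side of (3.3) is thus at most
$$Q(T):=(\beta-\alpha)\int_0^Te^{-\beta t}\big(D(t)-e^{-\kappa t}\big)dt=1-p_2(1-e^{-(\beta+\kappa)T})-e^{-\beta T}D(T).$$
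The last equality is checked by differentiation.

*Step 3. Choosing the bracket.* Let $T$ be the maximizer in (4.1) for $r=r_{n-1}$. Then
$$1-r_n=Q(T)+(1-r_{n-1})e^{-\beta T}D(T),$$
where the last term is zero if $T=\infty$.

If $T\ge t^*$, which always holds for $n=1$, take $v\equiv\beta$. It loses nothing after $t^*$, so $1-V_n(0)\le Q(t^*)\le Q(T)\le1-r_n$.

If $T<t^*$, use $\beta$ on $[0,T)$ and continue with a nearly optimal control for $V_{n-1}(T)$. By the induction hypothesis and $V(T)\le D(T)$,
$$1-V_n(0)\le Q(T)+e^{-\beta T}(1-r_{n-1})V(T)\le1-r_n.$$
This completes the induction, and Proposition 1 gives the bound on $\rho_N$.

Finally, $\phi$ is continuous, and $r<\phi(r)<1$ on $[0,1)$ by (4.1) and (4.2). Hence $r_n\uparrow1$. Expanding (4.2) gives
$$\phi(1-\epsilon)=1-\epsilon+\frac{\beta^2}{2\kappa(\beta-\alpha)}\epsilon^2+O(\epsilon^3).$$
So $(1-r_{n+1})^{-1}-(1-r_n)^{-1}\to\beta^2/(2\kappa(\beta-\alpha))$, which yields the stated limit. ∎

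**Remark 1.** Suppose that the Lévy density is completely monotone and $\xi$ is linear with slope $k\le0$. Loeffen and Renaud (2010) proved that $W'$ is log-convex whenever the Lévy tail is log-convex, as it is here. Thus $g=k+(1-k)(HW''/W')\circ\bar\xi$ is nonpositive while $W''(\bar\xi)\le0$ and nondecreasing afterwards. Assumption A($\kappa$) then holds for every $\kappa>0$, and letting $\kappa\downarrow0$ gives $\rho_2=1$. This agrees with Wang and Hu (2012) and Wang and Zhang (2019).

## 5 Characterizing the worst case

Throughout this section, $\gamma_1=0$ and $\xi(y)=ky-d$ with $0<k<1$ and $d>0$. We take $\kappa=k$. Then $D\equiv1$ and
$$\phi(r)=p+(1-p)r^{1/(1-p)},\qquad p=\frac{\beta}{\beta+k}=\frac{\gamma_2}{\gamma_2+k(1-\gamma_2)}.\tag{5.1}$$

We shall construct a process whose reward consists of many distant peaks of equal height. An unrestricted strategy taxes briefly at the top of each peak. A strategy with $N$ brackets can make use of only $\lfloor N/2\rfloor$ peaks.

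Fix an integer $m\ge2$, put $\eta=k/(1-k)$, and let $M$ be large. Define $\ell_0<\dots<\ell_m$ by
$$\ell_j=(M-1)M^{j(1+\eta)}\quad(j<m),\qquad\ell_m=M^{m(1+\eta)},$$
and set
$$w(z)=1+\sum_{j=0}^{m-1}(M-1)M^j\big(1-e^{-z/\ell_j}\big)+M^m\big(e^{z/\ell_m}-1\big).\tag{5.2}$$

**Lemma 2.** *For any $a,q>0$, there is a Cramér–Lundberg process whose $q$-scale function is a constant multiple of $w(\cdot/a)$. It has positive safety loading, and its claim law is a mixture of $m$ exponential laws.*

**Proof.** See the Appendix. ∎

Choose $a$ so that $w(\bar\xi(x)/a)=\sqrt M$. With $z=\bar\xi(y)/a$, we have
$$h(y)=\frac{a\,w(z)}{w'(z)},\qquad\Lambda(y)=\frac1{1-k}\log\frac{w(z)}{\sqrt M}.$$
Up to a constant factor, the reward is therefore
$$R_M(s)=\frac{w(z)^{-\eta}}{w'(z)},\qquad\text{where } w(z)=\sqrt M\,e^{(1-k)s}.\tag{5.3}$$

Put $L=(\log M)/(1-k)$ and $s_j=(j-\frac12)L$, so that $s=s_j$ corresponds to $w=M^j$. For $1\le j\le m$, let $I_j=[s_j,s_j+L/2]$. Define $S(s)=e^{-k(s-s_j)}$ on $I_j$, and $S=0$ outside these $m$ intervals.

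**Lemma 3.** *As $M\to\infty$:*

*(i) $\int_0^\infty(R_M-S)^+ds\to0$;*

*(ii) $R_M(s_j+t)\to e^{-kt}$ for every $t>0$ and $1\le j\le m-1$.*

**Proof.** See the Appendix. ∎

The next lemma bounds all $N$-step controls, including those with intermediate rates.

**Lemma 4.** $\displaystyle\limsup_{M\to\infty}\ \sup_{v\in\mathcal V_N}J(v;S)\le r_{\lfloor N/2\rfloor}$.

**Proof.** We first consider one peak. For $v\in\mathcal V$, $K>0$ and $r\in[0,1]$, we claim that
$$\int_0^Kv(t)\,e^{-\int_0^tv}e^{-kt}dt+re^{-\int_0^Kv}\le\phi(r).\tag{5.4}$$
Let $\tau\in[0,\infty]$ have hazard rate $v\mathbf 1_{[0,K]}$. The left side is at most $\mathbb E\max(e^{-k\tau},r)$. Since $v\le\beta$, we have $\mathbb P(e^{-k\tau}>u)\le1-u^{\beta/k}$ for $u\in(0,1)$. The expectation is thus at most $r+\int_r^1(1-u^{\beta/k})du=\phi(r)$.

Now let $v\in\mathcal V_N$, taken right-continuous. Put $v_1=v\mathbf 1_{\{v>L^{-1/2}\}}$. Let $t_0\le\infty$ be the first time at which $\{v_1>0\}\cap[0,t_0]$ has Lebesgue measure $L/4$, and put $v_2=v_1\mathbf 1_{[0,t_0)}$. For every $s$,
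$$v(s)e^{-\int_0^sv}\le v_2(s)e^{-\int_0^sv_2}+L^{-1/2}+\beta e^{-\sqrt L/4}.$$
As $\int S\le m/k$, this gives $J(v;S)\le J(v_2;S)+o(1)$, uniformly in $v$.

Each component of $\{v_2>0\}$ has length at most $L/4$. It therefore meets at most one $I_j$, and it meets none if it starts at $0$. A component that does not start at $0$ begins where a step of $v$ with rate at most $L^{-1/2}$ is followed by a step with rate above $L^{-1/2}$. These pairs of steps are disjoint, so there are at most $\lfloor N/2\rfloor$ such components.

Hence $v_2$ vanishes on all but at most $\lfloor N/2\rfloor$ of the $I_j$. Setting it to zero outside $\bigcup I_j$ does not decrease $J(v_2;S)$. Applying (5.4) to the intervals that are used, from the last to the first, gives $J(v_2;S)\le r_{\lfloor N/2\rfloor}$. ∎

**Proposition 4.** *Let $\gamma_1=0$, and fix $\gamma_2\in(0,1)$, $q>0$, $x\ge0$ and $N\ge1$.*

*(i) Let $\xi(y)=ky-d$ with $0<k<1$ and $d>0$. Over processes with completely monotone Lévy density,*
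$$\inf_X\rho_N(X,\xi)=r_{\lfloor N/2\rfloor},$$
*where $r_0=0$, $r_{n+1}=p+(1-p)r_n^{1/(1-p)}$, and $p$ is given by (5.1). The infimum is the same over Cramér–Lundberg processes with hyperexponential claims and positive safety loading.*

*(ii) Over all $X$ and all draw-down functions with $\xi'\le1$, the infimum of $\rho_N(X,\xi)$ is given by the same recursion with $p=\gamma_2$.*

**Proof.** Both lower bounds follow from Lemma 1 and Proposition 3.

For the upper bound in (i), use the process constructed above. We have $J(v;R_M)\le J(v;S)+\beta\int(R_M-S)^+$, so Lemmas 3(i) and 4 give
$$\limsup_{M\to\infty}\sup_{v\in\mathcal V_N}J(v;R_M)\le r_{\lfloor N/2\rfloor}.$$
Next fix finite $T_1,\dots,T_{m-1}\ge0$. Take $v=\beta$ on the intervals $[s_j,s_j+T_j]$ and $v=0$ elsewhere. Lemma 3(ii) and Fatou's lemma give
$$\liminf_{M\to\infty}\sup_{v\in\mathcal V}J(v;R_M)\ge\sum_{j=1}^{m-1}e^{-\beta(T_1+\dots+T_{j-1})}\,p\big(1-e^{-(\beta+k)T_j}\big).$$
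By (4.1), taking the supremum successively over $T_{m-1},\dots,T_1$ turns the right side into $r_{m-1}$. Hence
$$\limsup_{M\to\infty}\rho_N\le r_{\lfloor N/2\rfloor}/r_{m-1}.$$
Letting $m\to\infty$ proves (i). Since $r_n$ is continuous in $p$, letting $k\uparrow1$ proves (ii). ∎

**Remark 2.** The proof of (5.4) shows that $\phi(r)=\mathbb E\max(Y,r)$, where $\mathbb P(Y\le u)=u^{\beta/k}$ on $[0,1]$. So $r_n$ is the value of optimally stopping $n$ independent copies of $Y$, and each pair of brackets is worth one draw. For $k=\beta$ we obtain the sequence $\frac12,\frac58,\frac{89}{128},\dots$ of Moser (1956).

## 6 Examples

We return to general rates $0\le\gamma_1<\gamma_2<1$. The first example concerns the order $1/N$, and the second the restriction $\xi'\le1$.

### Example 1: classical ruin

**Proposition 5.** *There are $c,C>0$, depending only on $\gamma_1$ and $\gamma_2$, such that for $\xi\equiv0$, all $x,q>0$ and all $N\ge1$,*
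$$\frac cN\le1-\inf_X\rho_N(X,\xi)\le\frac CN.$$

**Proof.** The second inequality follows from Lemma 1(i) and Proposition 3. For the first, we begin with $x=1$ and no discounting.

Formula (2.3) extends to $q=0$ by monotone convergence. Indeed, its exponential factor is the exit transform in Proposition 1 of Wang and Zhang (2019), whose proof covers $q=0$. Our Proposition 1 also remains valid as long as $\Lambda(\infty)=\infty$, which will be the case.

For large $\omega$, let $X$ be the Cramér–Lundberg process with premium rate $1$ and Lévy tail
$$\bar\Pi(z)=Z^{-1}e^{-z}\Big(1+\frac{\sin\omega z}{2\omega}\Big),\qquad Z=1+\frac1{2(1+\omega^2)}.$$
This function is decreasing and has integral $1$, so $\psi'(0+)=0$. The $0$-scale function satisfies $W(0)=1$. Writing $t=\theta+1$, the Laplace transform of $W'$ is
$$\frac{\theta}{\psi(\theta)}-1=\frac{t^2+t/2+\omega^2}{(t-1)\big(Zt^2+(Z-1)t+\omega^2\big)}=\frac A{t-1}+\frac{(1-AZ)t+(A-1)\omega^2}{Zt^2+(Z-1)t+\omega^2},$$
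where $A=(\omega^2+\frac32)/(\omega^2+2Z-1)$. As $\omega\to\infty$, we have $1-AZ=O(\omega^{-2})$ and $(A-1)\omega^2\to\frac12$. Inversion therefore gives
$$W'(z)=A\big(1+\epsilon e^{-\lambda z}\sin(\tilde\omega z+\vartheta)\big),$$
with constants satisfying $A\to1$, $\lambda\to1$, $\tilde\omega/\omega\to1$ and $\omega\epsilon\to\frac12$.

Here $s=\Lambda(z)=\log(W(z)/W(1))$. After multiplication by a constant, $R(s)=A/W'(z)$, and so
$$(R-1)\,ds=\frac{A-W'(z)}{W(z)}\,dz=-A\epsilon\frac{e^{-\lambda z}}{W(z)}\sin(\tilde\omega z+\vartheta)\,dz.$$
Let $I$ be any interval and $F:I\to[0,1]$ any nonincreasing function. For large $\omega$, the second mean value theorem gives
$$\Big|\int_IF\,(R-1)\,ds\Big|\le\frac{2A\epsilon}{\tilde\omega}\le\frac2{\omega^2}.\tag{6.1}$$
On each step of $v\in\mathcal V_N$, the function $ve^{-\int v}$ is nonincreasing and at most $\beta$. Hence
$$J(v;R)\le1+2\beta N/\omega^2.\tag{6.2}$$

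Now take $v^*=\alpha+(\beta-\alpha)\mathbf 1_{\{R>1\}}$. In the variable $z$, the set $\{R>1\}$ is periodic with density $\frac12$, and $ds/dz\sim1/z$. So $\int_0^\infty v^*=\infty$, that is, $J(v^*;1)=1$. Applying (6.1) to the part with rate $\alpha$, we get
$$J(v^*;R)\ge1-\frac{2\alpha}{\omega^2}+(\beta-\alpha)\int_1^2\Big(\frac{W(1)}{W(z)}\Big)^\beta\frac{(A-W'(z))^+}{W(z)}\,dz.$$
For large $\omega$ we have $1\le W\le4$ on $[1,2]$, and $\omega\int_1^2(A-W')^+dz\to(e^{-1}-e^{-2})/(2\pi)$. Thus $J(v^*;R)\ge1+c_1/\omega$ for $\omega\ge\omega_0$, where $c_1,\omega_0>0$ depend only on $\gamma_1,\gamma_2$. Enlarge $\omega_0$ so that (6.2) also holds.

Choose $\omega=KN$ with $K=\max(\omega_0,c_1,4\beta/c_1)$. The undiscounted ratio is then at most
$$\frac{1+c_1/(2\omega)}{1+c_1/\omega}\le1-\frac{c_1}{4KN}.$$
Discounting can only decrease the numerator of $\rho_N$, while the denominator increases to its undiscounted value as $q\downarrow0$. So $\rho_N\le1-c_1/(8KN)$ for some $q>0$. Rescaling time and space gives any prescribed $q$ and $x$. ∎

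### Example 2: slopes slightly above one

**Proposition 6.** *For every $X$ and $\xi$, the flat rate $\gamma_1$ collects at least the fraction*
$$\frac\alpha\beta=\frac{\gamma_1(1-\gamma_2)}{\gamma_2(1-\gamma_1)}$$
*of the optimal revenue. Conversely, fix $x\ge0$, $q>0$, $N\ge1$ and $\epsilon>0$. The infimum of $\rho_N$ over Brownian motions with positive drift and draw-down functions with $|\xi'-1|\le\epsilon$ equals $\alpha/\beta$.*

**Proof.** The first claim follows from $v(s)e^{-\int_0^sv}\le\beta e^{-\alpha s}$.

For the second, let $m\ge2$ and $\delta=m^{-2}$. Take a smooth $b\ge0$ with integral $1$ and support in $[0,\delta]$, and put
$$R(s)=\delta e^{-s}+e^{\alpha s}\sum_{j=1}^mb(s-j),\qquad\chi(s)=e^sR(s).$$

We first realize this reward. For Brownian motion with drift $\mu>0$ and unit variance, $W(0)=0$ and $W''=2qW-2\mu W'$. Hence $H(0)=0$, and
$$H'=1+2\mu H-2qH^2\ge1+\mu H\qquad\text{as long as }H\le\mu/(2q).$$
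For $\mu\ge2q\max\chi$, define $\xi$ by
$$\bar\xi\Big(x+\int_0^s\chi\Big)=H^{-1}(\chi(s)).$$
Then $\Lambda(x+\int_0^s\chi)=s$, so the reward is $R$. Moreover, $|\xi'-1|\le\max|\chi'|/(\mu\delta^2)$, which is at most $\epsilon$ for large $\mu$.

Using $\beta$ on the intervals $[j,j+\delta]$ and $\alpha$ elsewhere earns at least $m\beta e^{-\beta/m}$. On the other hand, write $v\in\mathcal V_N$ as $v=\alpha+u$. Then
$$J(v;R)\le\beta\delta+m\alpha+\sum_{j=1}^m\int u(s)\,e^{-\int_0^su}\,b(s-j)\,ds.$$
Each term of the sum is at most $\beta$. For all but at most $N-1$ indices $j$, the function $u$ is constant on $(j-\frac12,j+\frac12)$. For such $j$ the term is at most $2\int_{j-1/2}^ju\,e^{-\int_0^su}ds$, and these bounds add up to at most $2$. Therefore
$$\rho_N\le\frac{m\alpha+N\beta+2}{m\beta e^{-\beta/m}},$$
which tends to $\alpha/\beta$ as $m\to\infty$. ∎

## 7 Numerical analysis

The table gives the exact worst-case ratios of Proposition 4 for $(\gamma_1,\gamma_2)=(0,0.2)$, rounded to three decimals. The first three rows refer to completely monotone Lévy densities and linear $\xi$.

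| Class | $p$ | $N=2$ | $N=4$ | $N=6$ | $N=8$ |
|---|---|---|---|---|---|
| $k=0.1$ | $5/7$ | 0.714 | 0.802 | 0.846 | 0.874 |
| $k=0.25$ | $1/2$ | 0.500 | 0.625 | 0.695 | 0.742 |
| $k=0.5$ | $1/3$ | 0.333 | 0.462 | 0.542 | 0.600 |
| all $X$, $\xi'\le1$ | $1/5$ | 0.200 | 0.307 | 0.383 | 0.441 |

Wang and Zhang (2019) use $(\gamma_1,\gamma_2)=(0.2,0.6)$ in their illustrations. For these rates and $\kappa=1$, formula (4.2) becomes $\phi(r)=0.6+0.8r^2/(3-r)$. So whenever $\xi'\le1$, we have $\rho_2\ge0.6$, $\rho_4\ge0.72$ and $\rho_6\ge0.78$; we do not claim that these three bounds are exact. If slopes slightly above one are admitted, the worst case is exactly $1/6$ for every $N$.

## Appendix

### A.1 Proof of Proposition 1

Given $\gamma$, put $s=\Lambda(\bar\gamma_x(y))$ and $v(s)=\gamma(y)/(1-\gamma(y))$. The map $y\mapsto s$ is an increasing, locally bi-Lipschitz bijection from $[x,\infty)$ to $[0,\infty)$. Almost everywhere,
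$$\frac{dy}{h(\bar\gamma_x(y))}=(1+v(s))\,ds,\qquad\gamma(y)\,dy=v(s)\,h(\Lambda^{-1}(s))\,ds.$$
Substitution in (2.3) gives $f_\gamma(x)=J(v;R)$.

Conversely, given $v$, put $y(s)=x+\int_0^s(1+v(u))h(\Lambda^{-1}(u))\,du$ and $\gamma(y(s))=v(s)/(1+v(s))$. Then $\bar\gamma_x(y(s))=\Lambda^{-1}(s)$, so $\gamma$ is mapped to $v$. An increasing change of variable preserves the number of steps. ∎

### A.2 Proof of Proposition 2

For $s<t$, the control can be chosen separately on $[s,t)$ and on $[t,\infty)$. Using $1-e^{-\int_s^tv}=\int_s^tv\,e^{-\int_s^uv}du$, we obtain
$$V(s)-V(t)=\sup_{v\in\mathcal V}\int_s^tv(u)\,e^{-\int_s^uv}\big(R(u)-V(t)\big)du.$$
As $R$ and $V$ are bounded, $V$ is Lipschitz. Dividing by $t-s$ and letting $t\downarrow s$ shows that its right derivative is $-\max_{a\in[\alpha,\beta]}a(R(s)-V(s))$. This expression is continuous, so $V$ is $C^1$ and (3.2) holds.

For finite $t$, the left side of (3.3) equals $\int_s^te^{-\int_s^uv}\big(v(V-R)-V'\big)du$. Inserting (3.2) gives the right side. The case $t=\infty$ follows because $V(t)\to0$ by (3.1). ∎

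### A.3 Proof of Lemma 2

The constant terms in (5.2) cancel, so the Laplace transform of $w$ is
$$\hat w(\theta)=\frac{M^m}{\theta-1/\ell_m}-\sum_{j=0}^{m-1}\frac{(M-1)M^j}{\theta+1/\ell_j}.$$
It behaves like $1/\theta$ at infinity, so its numerator has degree $m$.

Between consecutive negative poles, $\hat w$ runs from $-\infty$ to $+\infty$. To the left of all poles, it runs from $0-$ to $+\infty$. Its zeros are therefore $m$ simple negative numbers $-\mu_1,\dots,-\mu_m$, and $b_i:=1/\hat w'(-\mu_i)>0$ for each $i$.

Put $q_0=-1/\hat w(0)>0$. Partial fractions give
$$\psi_0(\theta):=q_0+\frac1{\hat w(\theta)}=\theta+\sum_{i=1}^mb_i\Big(\frac1{\theta+\mu_i}-\frac1{\mu_i}\Big).$$
This is the Laplace exponent of a Cramér–Lundberg process with Lévy density $\sum_ib_ie^{-\mu_iz}$, and $w$ is its $q_0$-scale function. Its safety loading is positive, because $\ell_j<\ell_m$ for $j<m$ and
$$\psi_0'(0)=q_0^2\Big(M^m\ell_m^2-\sum_{j<m}(M-1)M^j\ell_j^2\Big)>0.$$
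The process with exponent $(q/q_0)\psi_0(a\theta)$ has the required properties. ∎

### A.4 Proof of Lemma 3

Differentiating (5.2) gives
$$w'(z)=\sum_{i<m}M^{-i\eta}e^{-z/\ell_i}+M^{-m\eta}e^{z/\ell_m}.\tag{A.1}$$

(i) Let $0\le j<m$. Keep only the terms with $i\le j$ in (A.1) and (5.2). Since $\ell_i\le\ell_j\le M^{j\eta+j+1}$, whenever $w(z)<M^{j+1}$ we have
$$w'(z)\ge\frac1{\ell_j}\sum_{i\le j}(M-1)M^ie^{-z/\ell_i}\ge\frac{M^{j+1}-w(z)}{\ell_j}\ge M^{-j\eta}\Big(1-\frac{w(z)}{M^{j+1}}\Big).$$
Also $w'\ge M^{-m\eta}$ everywhere. For this proof put $s_{m+1}=\infty$, and recall that $s_0=-L/2$. By (5.3), these bounds say that
$$R_M(s)\le\frac{e^{-k(s-s_j)}}{1-e^{-(1-k)(s_{j+1}-s)}},\qquad0\le s<s_{j+1},\quad0\le j\le m.\tag{A.2}$$

Let $S_0(s)=e^{-k(s-s_j)}$ on $[s_j,s_{j+1})$. Then $S_0\ge S$ and $\int_0^\infty(S_0-S)\le(m+1)e^{-kL/2}/k$. It thus suffices to show that $\int_0^\infty(R_M-S_0)^+\to0$.

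On $[s_m,\infty)$, (A.2) gives $R_M\le S_0$. For $j<m$ and nonnegative $s\in[s_j,s_{j+1}-1/L]$, it gives
$$R_M(s)-S_0(s)\le\frac{e^{-k(s-s_j)-(1-k)(s_{j+1}-s)}}{1-e^{-(1-k)/L}}=O\big(Le^{-\min(k,1-k)L}\big).$$
These intervals have total length at most $mL$, so their contribution tends to zero. On each remaining interval $[s_{j+1}-1/L,s_{j+1}]$, we use (A.2) with $j+1$ in place of $j$ and get $R_M\le e^{k/L}/(1-1/M)$. These intervals contribute $O(1/L)$.

(ii) Let $z=uM^{j(1+\eta)}$, with $u$ in a compact subset of $(0,\infty)$. For $i<j$ we have $z/\ell_i\ge uM^\eta$, so $e^{-z/\ell_i}$ decays faster than any power of $M$. For $i\ge j$ we have $z/\ell_i\le u/(M-1)$. The $i$th terms of (5.2) and (A.1) are then $zM^{-i\eta}(1+o(1))$ and $M^{-i\eta}(1+o(1))$, respectively. Hence, locally uniformly in $u$,
$$M^{-j}w(z)\to1+u,\qquad M^{j\eta}w'(z)\to1.$$

The point $s=s_j+t$ corresponds to $w(z)=M^je^{(1-k)t}$. As $w$ is increasing, the associated $u$ tends to $e^{(1-k)t}-1>0$. By (5.3),
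$$R_M(s_j+t)=\frac{e^{-kt}}{M^{j\eta}w'(z)}\to e^{-kt}.\qquad∎$$
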